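# Support Estimation over Dudley Classes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the support, or a level set, of a bounded density on $[0,1]^d$ from $n$ iid observations, assuming that the density jumps at the boundary. The only geometric assumption is that the boundary is covered by $k$ images of $[0,1]^{d-1}$ under maps from a Hölder ball of smoothness $s\ge1$. The maps may fold, degenerate and cross, and the set may have infinitely many components. The case $k=1$ contains the Dudley classes. For fixed $d$, $\varepsilon>0$ and an upper bound on $s$, we give a polynomial time estimator whose expected symmetric difference loss is $O\big(n^{\varepsilon}(k^d/n)^{s/(s+d-1)}\big)$, simultaneously in $s$ and $k\le n^{1/d}$. A lower bound for sufficiently large Hölder balls shows that only the factor $n^\varepsilon$ can be improved. The proof rests on a geometric theorem: up to a set of measure $V$, the complement of the $k$ images is covered by about $k^dV^{-(d-1)/s}$ semialgebraic sets of bounded complexity which do not meet the images.

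**Mathematics Subject Classifications:** 62G07, 62C20, 14P10

**Key Words:** adaptive estimation, Dudley classes, excess mass, greedy algorithms, polynomial partitioning.

## 1 Introduction

We study the estimation of a support when all that is known is that its boundary is traced out by smooth maps. Nothing is assumed about the number of components, the gaps between them, or the angles at which pieces of the boundary meet. Such knowledge is seldom available when the support represents, for example, the normal operating region of a system, as in Devroye and Wise (1980).

The classical model is due to Dudley (1974), whose sets are the regions enclosed by smooth images of a sphere. These images need not be embedded or even immersed. Mammen and Tsybakov (1995) showed that the minimax rate over Dudley classes of smoothness $s\geq 1$ is $n^{-s/(s+d-1)}$. We ask whether this exponent can be attained by an estimator computable in polynomial time.

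For this question the existing estimators fall into three groups:

1. global optimizers over a large class of sets,
2. estimators built from balls or hulls,
3. estimators which fit one piece of boundary in each part of a partition.

The estimators of Mammen and Tsybakov (1995) belong to the first group. They optimize over the whole class, or over a net whose size is exponential in a power of $n$. The neural network estimators of Imaizumi and Fukumizu (2019) and Kim and Ohn (2026), which allow boundaries made of several smooth pieces, are also defined through nonconvex optimization.

The second group reaches the exponent for $s=2$ under rolling ball or reach conditions, see Walther (1997) and Aamari, Aaron and Levrard (2021). These conditions keep different parts of the boundary apart.

The third group contains the piecewise polynomial estimators of Korostelev and Tsybakov (1993), the wedgelets of Donoho (1999), and the dyadic trees of Scott and Nowak (2006) and Willett and Nowak (2007). Higher order dictionaries were studied by Chandrasekaran, Wakin, Baron and Baraniuk (2009). Our starting point is Klemelä (2004), who minimizes a complexity penalized excess mass criterion by dynamic programming, in order to estimate supports of unknown shape and connectivity. His rates, optimal up to logarithms, are proved for boundary fragments with $s\le1$ and for star shaped planar sets with $1<s\le2$. When $s>1$, the analyses in this group use the fact that a small cube meets a single sheet of the boundary. For a Dudley set the number of sheets in a cube has no bound.

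We give a polynomial time estimator which attains the minimax rate up to a factor $n^\varepsilon$, in every dimension $d\ge2$ and for every $s\ge1$. To our knowledge, no such estimator was known for Dudley classes with $s>1$. Our class is in fact larger: we allow any union of components of the complement of $k$ smooth images. We determine the minimax exponents of this class in both $n$ and $k$.

The difficulty is geometric. A smooth image is approximated within $N^{-s/(d-1)}$ by $N$ polynomial patches, but $N$ patches can cut space into about $N^d$ pieces. We prove that about $N$ simple pieces suffice once a set of measure $N^{-s/(d-1)}$ is discarded. The pieces come from partitions which are fitted to the part of the cube not yet covered, and which use no information about the boundary except its smoothness.

Several ingredients are borrowed. Polynomial partitioning is due to Guth and Katz (2015). Its iteration with constant degree appears in Solymosi and Tao (2012) and Agarwal, Matoušek and Sharir (2013). Replacing a smooth map by Taylor polynomials at widely spaced scales, at a constant cost per scale, follows Yomdin (1987). The pigeonholing in Lemma 6 is standard, see Keleti and Shmerkin (2019). The algorithm combines greedy covering (Blumer, Ehrenfeucht, Haussler and Warmuth 1989) with penalized stopping (Barron, Cohen, Dahmen and DeVore 2008). The excess mass criterion goes back to Hartigan (1987) and Müller and Sawitzki (1991).

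Section 2 defines the estimator, Section 3 states the results, Section 4 gives an extremal example, and Section 5 contains the proofs.

Throughout, $d\ge2$, $m=d-1$ and $n\ge2$. We write $\operatorname{mes}$ for Lebesgue measure, $P_n$ for the empirical measure, $Z(g)$ for the real zero set of a polynomial $g$, and $d_1(A,S)=\operatorname{mes}(A\Delta S)$. The constant $C$ may change from line to line. It never depends on $n$, $k$ or the accuracy $V$.

## 2 Definition of the estimator

Let $X_1,\dots,X_n$ be observations in $[0,1]^d$. The estimator is built by adding and erasing simple sets, one at a time.

### 2.1 Greedy excess mass estimator

**Definition 1** *A subset of $\mathbf R^d$ is a* cell of complexity $q$ *if it is a Boolean combination of at most $q$ sets $\{g>0\}$, where each $g$ is a real polynomial of degree at most $q$.*

**Collection of sets.** Divide $[0,1]^d$ into $n^d$ cubes of side $1/n$, called pixels. For $U\subset\mathbf R^d$ let $[U]$ be the union of the pixels whose centers lie in $U$. Put
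$$\mathbb D_n=\{[U]: U\text{ is a cell of complexity }q\}.$$

**Greedy sequence.** For $\lambda>0$ let
$$\gamma_n(A)=-P_n(A)+\lambda\operatorname{mes}(A).$$
Set $A_0=\emptyset$. For $t=0,\dots,n-1$ let $A_{t+1}$ minimize $\gamma_n$ among the sets
$$A_t\cup U,\qquad A_t\setminus U,\qquad U\in\mathbb D_n .$$
Ties are broken by a fixed rule. Since $\emptyset\in\mathbb D_n$, the sequence $\gamma_n(A_t)$ does not increase.

**The estimator.** We penalize the number of steps:
$$\hat A_n=A_{\hat t},\qquad \hat t=\operatorname*{argmin}_{0\le t\le n}\{\gamma_n(A_t)+\alpha t\},\qquad \alpha=\frac{\log^2n}{n}.\tag{1}$$
The only parameters are $\lambda$ and $q$.

### 2.2 Computing the estimator

**Lemma 1** *There is $C=C(d,q)$ such that $\#\mathbb D_n\le n^C$ and $\hat A_n$ can be computed with $n^C$ arithmetic operations.*

*Proof.* The condition $g(x)>0$ is linear in the $p=\binom{d+q}{d}$ coefficients of $g$. By Sauer's lemma, such conditions select at most $(j+1)^p$ subsets of any $j$ points. To list these subsets for the pixel centers, insert the centers one at a time and test both extensions of each current subset by linear programming. Boolean combinations of $q$ listed subsets then give $\mathbb D_n$. Each of the $n$ greedy steps evaluates $\gamma_n$ on at most $2\,\#\mathbb D_n$ unions of pixels. □

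## 3 Rates of convergence of the estimator

Let $s\ge1$ and $\ell=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ consist of the maps $\varphi:[0,1]^m\to\mathbf R^d$ with the following property. The partial derivatives of each coordinate, of orders $0,\dots,\ell$, are bounded by $L$, and those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$. We call
$$\Gamma=\bigcup_{i=1}^k\varphi_i([0,1]^m),\qquad \varphi_1,\dots,\varphi_k\in\mathcal H(s,L),$$
an *$(s,k)$-surface*. There is no condition on the injectivity or the rank of the maps.

### 3.1 Upper and lower bounds

Fix positive numbers $L,\lambda,\sigma,F$. Let $\mathcal F(s,k)$ be the class of densities $f\le F$ on $[0,1]^d$ such that

1. $|f-\lambda|\ge\sigma$ on $[0,1]^d$,
2. the boundary in $\mathbf R^d$ of $S(f)=\{f>\lambda\}$ is contained in an $(s,k)$-surface.

If $f$ vanishes outside $S(f)$, then $S(f)$ is its support. The class also allows outliers with any density up to $\lambda-\sigma$. Put $r=s/(s+d-1)$.

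**Theorem 2** *Let $\bar s\ge1$ and $\varepsilon>0$. There is $q=q(d,\bar s,\varepsilon)$ such that the estimator (1), based on iid observations, satisfies*
$$\sup_{f\in\mathcal F(s,k)}E_f\,d_1(\hat A_n,S(f))\le C\,n^{\varepsilon}\Big(\frac{k^d}{n}\Big)^{r}$$
*for all $s\in[1,\bar s]$ and $1\le k\le n^{1/d}$. The constant depends only on $d,\bar s,\varepsilon,L,\lambda,\sigma,F$.*

**Theorem 3** *Let $s\ge1$, $\sigma\le\min\{\lambda,1-\lambda\}$, $F\ge2$, and $L\ge L_0(d,s)$. There is $c=c(d,s)>0$ such that for $1\le k\le n^{1/d}$,*
$$\inf_{\tilde A}\ \sup_{f\in\mathcal F(s,k)}E_f\,d_1(\tilde A,S(f))\ge c\,\Big(\frac{k^d}{n}\Big)^{r},$$
*where the infimum is over all estimators. The bound holds already for uniform densities.*

**Remark 1.** A Dudley set consists of a smooth image of the sphere and the points around which this image has nonzero degree. The degree is locally constant off the image, so the boundary of the set lies in the image. In spherical coordinates the image is an $(s,1)$-surface. Thus Theorem 2, with $k=1$ and $\lambda=\sigma=1/2$, gives the rate $n^{-r+\varepsilon}$ for uniform densities on Dudley sets in $[0,1]^d$ of measure at least $1/F$.

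**Remark 2.** The estimator does not use $s$, $k$ or $L$. We have not removed the factor $n^\varepsilon$, so on the smaller classes of Klemelä (2004) his logarithmic bounds are finer. The degree of the polynomial in Lemma 1 grows with $d$, $\bar s$ and $1/\varepsilon$, and we make no claim of practical speed.

### 3.2 Covering the complement of a surface

The main step towards Theorem 2 is a statement without any statistics.

**Theorem 4** *Let $\bar s\ge1$ and $\varepsilon>0$. There are $q=q(d,\bar s,\varepsilon)$ and $C=C(d,\bar s,\varepsilon,L)$ with the following property. For every $(s,k)$-surface $\Gamma$ with $s\in[1,\bar s]$, and every $V\in(0,1]$, there are $R$ families of at most $M$ sets each, where*
$$R\le C(k/V)^{\varepsilon},\qquad M\le C(k/V)^\varepsilon\,k^dV^{-m/s},$$
*such that*

1. *every member is a connected cell of complexity $q$ which does not meet $\Gamma$,*
2. *the members of each family are pairwise disjoint,*
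3. *the part of $[0,1]^d$ not covered by any member has measure at most $V$.*

**Remark 3.** Let $k=1$, and let $v_1\ge v_2\ge\cdots$ be the measures, within the unit cube, of the components of $\mathbf R^d\setminus\Gamma$. Each cell lies in one component. Hence, for every $\varepsilon>0$,
$$\sum_{i>j}v_i\le Cj^{-s/m+\varepsilon}.$$
Counting all the components of a piecewise polynomial approximation would give only the exponent $s/(md)$.

## 4 An extremal example

Degenerate maps can create many components. Let $p$ be a large integer and $\rho=p^{-s}/2$. Fix a smooth function $\chi$ with compact support in $(0,1)^m$ which equals 1 on $[1/3,2/3]^m$.

Consider a cross-section $\{x\in[0,\rho]^d:x_i=\text{const}\}$, and let $\psi$ be an affine map taking $[1/3,2/3]^m$ onto it. The image of $\chi\psi$ contains the cross-section. After rescaling its domain to a cube of side $1/(2p)$, the map $\chi\psi$ has Hölder norm $O(\rho p^s)=O(1)$.

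We can place $p^m$ such maps, with disjoint supports, in $[0,1/2]^m$. In the same way we use $[1/2,1]^m$ to cover the $2d$ faces of $S_0=[1/2,1]\times[0,1]^m$. The sum of all these maps belongs to $\mathcal H(s,L_0)$ for some $L_0(d,s)$.

Therefore an $(s,k)$-surface can contain $\partial S_0$ and any $kp^m$ cross-sections. Let $G$ be the largest even integer with $d(G+1)\le kp^m$. We obtain a surface which contains $\partial S_0$ and divides $[0,\rho]^d$ into $G^d$ equal cubes, where $G\asymp kp^m$.

With $V=\rho^d/2$, any cover as in Theorem 4 needs at least $G^d/2\asymp k^dV^{-m/s}$ members in total. So the exponents in Theorem 4 are optimal.

## 5 Proofs

Section 5.1 bounds the risk in terms of a cover, Section 5.2 proves Theorem 4, and Section 5.3 deduces Theorems 2 and 3.

### 5.1 Oracle inequality

**Lemma 5** *Let $f\le F$ be a density on $[0,1]^d$ with $|f-\lambda|\ge\sigma$, and let $S=S(f)$. Let $\mathcal U_1,\dots,\mathcal U_R$ be families of at most $M$ pairwise disjoint members of $\mathbb D_n$, with $R,M\ge1$. Suppose that these sets, together with a measurable set $\Theta\subset[0,1]^d$, cover $[0,1]^d$. Suppose also that for each member $U$, the set $U\setminus\Theta$ lies in $S$ or in its complement. Then*
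$$E_f\,d_1(\hat A_n,S)\le C\Big(R\operatorname{mes}(\Theta)+R^2M\,\frac{\log^3n}{n}\Big).$$

*Proof.* Put $t_*=\lceil6RM\log n\rceil$. Since the loss is at most 1, we may assume that $n$ is large and $t_*\le n$.

For $D\subset[0,1]^d$ define
$$\nu(D)=\int_D|f-\lambda|,\qquad \nu_n(D)=\gamma_n(D\setminus S)-\gamma_n(D\cap S).$$
Both are additive set functions, $E\nu_n(D)=\nu(D)$, and
$$\gamma_n(A)-\gamma_n(S)=\nu_n(A\Delta S).$$
Up to a constant, $\nu_n(D)$ is an average of $n$ independent variables bounded by 1. Their second moment is $\int_Df\le(1+\lambda/\sigma)\nu(D)$. By Bernstein's inequality,
$$P\big(|\nu_n(D)-\nu(D)|>\nu(D)/2+Cx/n\big)\le2e^{-x},\qquad x>0.$$

Call a member $U$ inner if $U\setminus\Theta\subset S$. Let $Y_i$ be the union of the members of $\mathcal U_i$, and $S_i$ the union of its inner members. Then $(S_i\Delta S)\cap Y_i\subset\Theta$.

At most $(2\,\#\mathbb D_n)^t$ sets can be reached from $\emptyset$ in $t$ steps. By Lemma 1 and a union bound, the following holds with probability at least $1-1/n$. For all $t\le n$ and $i\le R$, each of the sets $D=A_t\Delta S$, $(A_t\Delta S)\cap Y_i$ and $(S_i\Delta S)\cap Y_i$ satisfies
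$$\tfrac12\nu(D)-e_t\le\nu_n(D)\le\tfrac32\nu(D)+e_t,\qquad e_t=C(t+1)\frac{\log n}{n}.\tag{2}$$
We work on this event. Write $z_t=\nu_n(A_t\Delta S)$ and $v=\nu(\Theta)$.

Fix $t<t_*$. Because the sets $Y_i$ and $\Theta$ cover the cube, some $i$ satisfies
$$\nu((A_t\Delta S)\cap Y_i)\ge\frac{\nu(A_t\Delta S)-v}{R}\ge\frac{\frac23(z_t-e_t)-v}{R}.$$
To each $U\in\mathcal U_i$ associate the step from $A_t$ which adds $U$ if it is inner and erases it otherwise. The members are disjoint, so the decreases of $\gamma_n$ produced by these steps sum to
$$\nu_n((A_t\Delta S)\cap Y_i)-\nu_n((S_i\Delta S)\cap Y_i)\ \ge\ \frac{z_t}{3R}-2v-3e_t,$$
where we used (2).

Put $z_*=6R(2v+3e_{t_*})$. If $z_t\ge z_*$, the sum is at least $z_t/(6R)$. The greedy step is at least as good as the best of these steps, so
$$z_{t+1}\le\Big(1-\frac1{6RM}\Big)z_t .$$
Since $z_0\le1$ and $z_t$ does not increase, $z_{t_*}\le\max\{z_*,1/n\}$.

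For large $n$ we have $e_t\le e_0+\alpha t$. By (2) and the definition of $\hat t$,
$$\frac\sigma2\,d_1(\hat A_n,S)\le z_{\hat t}+e_{\hat t}\le z_{\hat t}+\alpha\hat t+e_0\le z_{t_*}+\alpha t_*+e_0 .$$
Finally, $v\le\max\{F,\lambda\}\operatorname{mes}(\Theta)$, and the exceptional event adds at most $1/n$ to the risk. □

### 5.2 A bound for the number of cells

We use four known facts. The constants in (F1)–(F3) depend only on the dimension.

**(F1)** (Guth and Katz 2015; in this form, Guth 2016.) Let $W\ge0$ be integrable on $\mathbf R^d$ and let $D\ge1$. There is a polynomial $g\ne0$ of degree at most $D$ such that $\int_OW\le CD^{-d}\int W$ for each component $O$ of $\mathbf R^d\setminus Z(g)$.

**(F2)** (Warren 1968.) If $g\neq0$ is a polynomial on $\mathbf R^p$ of degree at most $D$, where $D\ge1$, then $\mathbf R^p\setminus Z(g)$ has at most $CD^p$ components.

**(F3)** (Wongkew 1993.) Let $g\ne0$ be a polynomial on $\mathbf R^d$ of degree at most $D$, and let $0<\delta\le w/D$. The points of a cube of side $w$ within distance $\delta$ of $Z(g)$ have measure at most $CD\delta w^{d-1}$.

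**(F4)** (Chazelle, Edelsbrunner, Guibas and Sharir 1991.) Given $J$ polynomials of degree at most $D$, one can partition $\mathbf R^d$ into at most $CJ^C$ connected cells of complexity $q$, on each of which all the polynomials have constant sign. Here $C$ and $q$ depend only on $d$ and $D$.

**Uniform families of cubes.** Let $B$ be a power of two and $\kappa=2(d\log_2B+1)$. A *cube of order $i$* is a half-open cube of side $B^{-i}$ in the regular partition of $[0,1)^d$. Given a family $\mathcal L$ of cubes of one order, let $\mathcal L[Q]$ denote its members contained in $Q$. We call $Q$ *occupied* by $\mathcal L$ if $\mathcal L[Q]\ne\emptyset$.

**Lemma 6** *Every nonempty family $\mathcal L_0$ of cubes of order $K$ has a subfamily $\mathcal L$ with $\#\mathcal L\ge\kappa^{-K}\#\mathcal L_0$ and the following property. There are $N_1,\dots,N_K$ such that every cube of order $i-1$ occupied by $\mathcal L$ contains exactly $N_i$ occupied cubes of order $i$.*

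*Proof.* Treat $i=K,K-1,\dots,1$ in turn. At stage $i$, all occupied cubes of order $i$ contain the same number of members. Group the occupied cubes of order $i-1$ by the integer part $j$ of $\log_2$ of their number of occupied children. There are at most $\kappa/2$ groups. Keep the group containing the most members,' and keep $2^j$ occupied children in each of its cubes. At least a fraction $1/\kappa$ of the members remains. □

**Choice of parameters.** Choose $\eta\in(0,1)$ and an integer $b$ such that
$$\frac{m+2\eta}{1-\eta}\le m+\frac\varepsilon2,\qquad \frac mb\le\frac\varepsilon2 .$$
Let $a=\lfloor bs\rfloor$. Then $b\le a\le b\bar s$ and $0\le s-a/b\le1/b$.

The proof of Lemma 7 produces constants $c_0\in(0,1]$ and $C_1,C_2\ge1$ which depend only on $d$ and $\bar s$. Choose $B$ so large that $H=B^b$ satisfies
$$c_0H\ge1,\qquad 2C_1C_2\kappa^{b\bar s}\le H^\eta,\tag{3}$$
and put $D=\lfloor c_0H\rfloor$. Let $q$ be given by (F4). None of $B,H,D,q$ depends on $s,L,k,V$.

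By Taylor's theorem, on a cube of side $h$ each $\varphi_i$ is within $C_0Lh^s$, in the maximum norm, of a polynomial map of degree at most $\ell$. Here $C_0=C_0(d,\bar s)$. Let $1/h_0$ be the least positive integer with
$$2C_0Lh_0\le B^{-a-b}.\tag{4}$$
Finally put
$$T=kV^{-b/a},\qquad C_3=h_0^{-m}\kappa^bH^{2d}.$$
Let $J$ be the least positive integer with
$$H^{(1-\eta)J}\ge2C_3T,\tag{5}$$
and let $K=aJ+b$.

**Lemma 7** *Let $\mathcal L_0$ be a family of cubes of order $K$ with total measure at least $V$. There are at most $CkH^{(m+2\eta)J}$ pairwise disjoint connected cells of complexity $q$, none meeting $\Gamma$, whose union contains at least $C^{-1}H^{-\eta J}\#\mathcal L_0$ members of $\mathcal L_0$.*

*Proof.* Take $\mathcal L$ and $N_i$ from Lemma 6. We build a random tree of regions. The members of $\mathcal L$ will be spread over many regions, while $\Gamma$ will meet few of them.

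*Choice of scales.* For $\theta\in\{0,\dots,a-1\}$ and $j=1,\dots,J$ put
$$i_j=\theta+a(j-1),\qquad w_j=B^{-i_j},\qquad u_j=w_j/H,\qquad \bar N_j=N_{i_j+1}\cdots N_{i_j+b}.$$
Thus every occupied cube of side $w_j$ contains $\bar N_j$ occupied cubes of side $u_j$, and these contain equally many members of $\mathcal L$. Since $a\ge b$, we have $w_{j+1}\le u_j$.

As $\theta$ and $j$ vary, $i_j$ takes each of the values $0,\dots,aJ-1$ once. So every $N_i$ with $b\le i\le aJ$ occurs in exactly $b$ of the products $\bar N_j$. The other factors of $\#\mathcal L=N_1\cdots N_K$ number fewer than $2b$, and each is at most $B^d$. Hence one of the $a$ values of $\theta$ gives
$$\prod_{j=1}^J\bar N_j\ge\big(H^{-2d}\,\#\mathcal L\big)^{b/a}\ge V^{b/a}\,\kappa^{-K}H^{-2d}\,H^{dJ},\tag{6}$$
where we used $\#\mathcal L\ge\kappa^{-K}VB^{daJ}$ and $b/a\le1$. Fix this $\theta$.

*Construction of the tree.* Each region $\Omega$ carries a family $\mathcal L_\Omega\subset\mathcal L$ of cubes contained in it. The root, of generation 0, is $\mathbf R^d$ and carries $\mathcal L$.

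Let $\Omega$ be of generation $j-1$, where $1\le j\le J$, and write $w=w_j$, $u=u_j$. By induction, $\mathcal L_\Omega$ is a union of complete families $\mathcal L[Q]$, where the $Q$ are cubes of side $w$. Define
$$W=\sum_Q\frac{\#\mathcal L[Q]}{w^d}\,I_{Q+[0,w]^d},\qquad\text{so that}\qquad\int W=2^d\,\#\mathcal L_\Omega,$$
where the sum is over these $Q$. Take $g$ from (F1), with $g=1$ if $W=0$. Independently of everything else, draw $y$ uniformly from $\{0,u,\dots,(H-1)u\}^d$.

The children of $\Omega$ are the nonempty sets
$$\Omega'=\Omega\cap(O-y),$$
where $O$ runs over the components of $\mathbf R^d\setminus Z(g)$. A member of $\mathcal L_\Omega$ is passed to $\Omega'$ if the grid cube $Q'$ of side $u$ containing it satisfies $Q'+y\subset O$. A member which is passed to no child is lost. Because $w_{j+1}\le u_j$, the inductive property is preserved.

A *patch of generation $j$* is a pair $(\varphi_i,I)$, where $I$ is a closed cube of side $h_0H^{-j}$ in the regular subdivision of $[0,1]^m$. It is incident to $\Omega$ if $\varphi_i(I)$ meets $\Omega$. Let $\mathcal I_j$ be the number of incidences between patches and regions of generation $j$. Then $\mathcal I_0=kh_0^{-m}$.

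We prove three estimates for the step from generation $j-1$ to generation $j$. The last two are conditional on the earlier steps.
$$\#\mathcal L_{\Omega'}\le C_1\,\#\mathcal L_\Omega/\bar N_j,\tag{7}$$
$$P(\text{a given member of }\mathcal L_\Omega\text{ is lost})\le1/2,\tag{8}$$
$$E\,\mathcal I_j\le C_2H^m\,\mathcal I_{j-1}.\tag{9}$$

*Proof of (7).* Let $Q'\subset Q$ be a cube of side $u$ whose members are passed to $\Omega'$. Then $Q'+y\subset Q+[0,w]^d$, so
$$\int_{Q'+y}W\ge H^{-d}\,\#\mathcal L[Q]=H^{-d}\bar N_j\,\#\mathcal L[Q'].$$
The sets $Q'+y$ are disjoint subsets of $O$. Summing and using (F1),
$$H^{-d}\bar N_j\,\#\mathcal L_{\Omega'}\le\int_OW\le CD^{-d}2^d\,\#\mathcal L_\Omega .$$
Since $D\ge c_0H/2$, this is (7).

*Proof of (8).* The $H^d$ possible translates $Q'+y$ tile a cube of side $w$. A translate which meets $Z(g)$ lies within distance $\sqrt d\,u$ of $Z(g)$. For $c_0\le d^{-1/2}$, (F3) shows that at most $CDH^{d-1}$ translates do so. We fix $c_0=c_0(d)$ so small that this number is at most $H^d/2$. Every other translate is connected and avoids $Z(g)$, so it lies in a single component $O$.

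*Proof of (9).* Every incidence in generation $j$ descends from one in generation $j-1$. Fix such an incidence, between $(\varphi,I)$ and $\Omega$. By (4) there is a polynomial map $\pi$ of degree at most $\ell$ such that, on $I$,
$$\|\varphi-\pi\|_\infty\le C_0Lh_0B^{-a(j-1)}\le u/2 .$$

We count the triples $(I',y,O)$ such that $I'$ is one of the $H^m$ children of $I$, $y$ is one of the $H^d$ shifts, and $\varphi(I')+y$ meets $O$. For such a triple there are $t\in I'$ and $z\in y+[-u/2,u/2]^d$ with $\pi(t)+z\in O$. Since $O$ is open, we may take $(t,z)$ in the open box
$$\operatorname{int}(I')\times\big(y+(-u/2,u/2)^d\big)\subset\mathbf R^{m+d}.$$

As $I'$ and $y$ vary, these boxes are distinct parts of a grid formed by $(m+d)(H+1)$ hyperplanes. Multiply $g(\pi(t)+z)$ by the affine functions defining these hyperplanes. The product $\tilde g$ is a nonzero polynomial in $m+d$ variables, of degree at most $\bar sD+(m+d)(H+1)$.

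Our point $(t,z)$ lies in a component of $\{\tilde g\ne0\}$. This component stays inside one box. Its image under $(t,z)\mapsto\pi(t)+z$ is connected and avoids $Z(g)$, so it stays inside one $O$. Distinct triples therefore give distinct components. By (F2) there are at most $C_2H^{m+d}$ triples. Averaging over the $H^d$ shifts and summing over the incidences of generation $j-1$ proves (9).

*Regions which avoid $\Gamma$.* Call a region *free* if it does not meet $\Gamma$, and *maximal* if it is free and its parent is not. The maximal regions are pairwise disjoint, and every free region lies in one of them. Let $M'$ be their number, and let $X$ be the number of members of $\mathcal L$ contained in them.

By (8), the expected number of members which reach generation $J$ is at least $2^{-J}\#\mathcal L$. At most $\mathcal I_J$ regions of generation $J$ are not free. By (7) and (9), the expected number of members which they carry is at most
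$$kh_0^{-m}(C_2H^m)^J\,\frac{C_1^J\,\#\mathcal L}{\prod_j\bar N_j}\ \le\ C_3T\Big(\frac{C_1C_2\kappa^a}{H}\Big)^{J}\#\mathcal L\ \le\ 2^{-J-1}\#\mathcal L .$$
The first inequality is (6), and the second follows from (3) and (5). Hence $EX\ge2^{-J-1}\#\mathcal L$. Since $X\le\#\mathcal L$,
$$P\big(X\ge2^{-J-2}\#\mathcal L\big)\ge2^{-J-2}.$$

By (F2), each region has at most $CH^d$ children. Thus
$$EM'\le CH^d\sum_{j<J}E\,\mathcal I_j\le Ck(C_2H^m)^J .$$
By Markov's inequality, $M'>2^{J+3}EM'$ has probability at most $2^{-J-3}$. So there is an outcome with $X\ge2^{-J-2}\#\mathcal L$ and $M'\le2^{J+3}EM'$. For this outcome, (3) and Lemma 6 give
$$X\ge C^{-1}H^{-\eta J}\#\mathcal L_0,\qquad M'\le CkH^{(m+\eta)J}.$$

*Reduction to cells.* A maximal region is an intersection of at most $J$ sets. Each is a component of the complement of the zero set of a polynomial of degree at most $D$. Apply (F4) to these polynomials. A connected cell on which they have constant sign is either contained in the region or disjoint from it. So the region splits into at most $CJ^C\le CH^{\eta J}$ connected cells of complexity $q$. Doing this for every maximal region proves the lemma. □

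*Proof of Theorem 4.* Start with all cubes of order $K$. Apply Lemma 7, remove the cubes which it covers, and repeat as long as the remaining cubes have total measure at least $V$. Each application gives one family and removes a fraction at least $C^{-1}H^{-\eta J}$ of the remaining cubes. Therefore
$$R\le CH^{\eta J}\log(e/V),\qquad M\le CkH^{(m+2\eta)J}.$$

The minimality of $J$ gives $H^J\le CT^{1/(1-\eta)}$, and $1\le T\le k/V$. By the choice of $\eta$, we have $\eta/(1-\eta)\le\varepsilon/2$, so $R\le C(k/V)^\varepsilon$. Also
$$M\le CkT^{m+\varepsilon/2}\le Ck^dV^{-mb/a}(k/V)^{\varepsilon/2}.$$
Since $mb/a\le m/s+m/b\le m/s+\varepsilon/2$, the bound for $M$ follows. □

### 5.3 Finishing the proofs

*Proof of Theorem 2.* Let $S=S(f)$ have its boundary in the $(s,k)$-surface $\Gamma$. Put $V=(k^d/n)^r$. Then
$$k^dV^{-m/s}/n=V,\qquad k/n\le V\le1 .$$
Apply Theorem 4 with $\varepsilon/4$ in place of $\varepsilon$. Since $k/V\le n$, it gives
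$$R\le Cn^{\varepsilon/4},\qquad M/n\le Cn^{\varepsilon/4}V .$$
Each cell $U$ is connected and avoids $\partial S$, so it lies in $S$ or in its complement.

It remains to pass from cells to unions of pixels. For $z\in(-\frac1{2n},\frac1{2n})^d$, consider the fraction of pixel centers $x$ for which $x+z$ lies in no cell. Its average over $z$ is the uncovered measure, so for some $z$ it is at most $V$. Fix this $z$ and replace every cell $U$ by $[U-z]\in\mathbb D_n$. The members of each family remain disjoint.

Let $\Theta$ consist of the uncovered pixels and the pixels whose closures meet $\Gamma$. The maps $\varphi_i$ are Lipschitz, so there are at most $Ckn^{m}$ pixels of the second kind. Hence
$$\operatorname{mes}(\Theta)\le V+Ck/n\le CV .$$
A pixel of $[U-z]$ which is not in $\Theta$ avoids $\partial S$ and contains a point of $U$. So it lies on the same side of $\partial S$ as $U$. Lemma 5 applies and gives
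$$E_f\,d_1(\hat A_n,S)\le Cn^{3\varepsilon/4}V\log^3n\le Cn^\varepsilon V .\qquad\square$$

*Proof of Theorem 3.* Use the example of Section 4 with
$$p=\big\lceil C(n/k^d)^{1/(d(s+m))}\big\rceil .$$
Each of the $G^d$ small cubes has measure $v=(\rho/G)^d\asymp k^{-d}p^{-d(s+m)}$. Choose $C$ so large that $G\ge2$ and $v\le1/(4n)$. Then $\rho^d\asymp(k^d/n)^r$.

Group the small cubes into pairs. Let $S$ be the union of $S_0$ and one cube from each pair, chosen independently with equal probabilities. All these sets have the same measure, which lies in $[1/2,1]$. Their uniform densities belong to $\mathcal F(s,k)$.

A given pair contains no observation with probability at least $(1-2v)^n\ge1/2$. On this event its two choices are equally likely given the data. For any estimate, the losses inside the pair under the two choices add up to $2v$. Thus each pair contributes at least $v/2$ to the Bayes risk, and the total is at least $G^dv/4=\rho^d/4$. □
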